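\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\ri}{ri}

\title{Characterizations of Solution Sets of Quasiconvex Programs by Derivatives of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the derivatives of a quasiconvex function on its set of minimizers over a convex set. By a theorem of Ivanov, a continuous gradient either vanishes at all minimizers, or vanishes at none and has a constant direction. We extend this alternative to every order and every direction, in an arbitrary real vector space. The order $m$ and the sign of the first nonzero derivative in a given direction are the same at all minimizers. The absolute value of this derivative, raised to the power $-1/m$, is affine on the solution set if $m$ is odd, and concave if $m$ is even. This gives characterizations of the solution set, without pseudoconvexity, whenever some derivative is nonzero at the known solution. We also show that the alternative fails for Fr\'echet differentiable functions, and we determine exactly which gradient fields can then occur on a compact solution set. Further results concern nondifferentiable problems and Lagrange multipliers.
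\end{abstract}

\section{Introduction}

Mangasarian \cite{man88} showed in 1988 that the gradient of a smooth convex function is the same at all solutions of a convex program, so that one solution determines the others. Versions of this result were later found for nonsmooth convex \cite{bur91}, pseudolinear \cite{jey95} and pseudoconvex \cite{iva13} programs, and in terms of Lagrange multipliers \cite{jey04}. Suzuki and Kuroiwa \cite{suz15,suz17} treated quasiconvex programs by means of the Greenberg--Pierskalla and Mart\'inez-Legaz subdifferentials.

For a continuously differentiable quasiconvex function $f$ on an open convex subset of $\R^n$, Ivanov \cite{iva18} obtained an alternative: either $\nabla f$ has no zero on the solution set and $\nabla f/\norm{\nabla f}$ is constant there, or $\nabla f$ vanishes on the whole solution set. In the first case he characterized the solution set. In the second case he needed pseudoconvexity at all nonoptimal feasible points, or second-order pseudoconvexity \cite{iva18b}. This leaves three questions. How does the length of the gradient vary? What remains invariant when the gradient vanishes? Is continuity of the gradient necessary?

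In this paper, we answer all three. The main result, Theorem \ref{th1}, is an invariance theorem for derivatives of all orders. Its first-order case is the formula
\[
\nabla f(x)=\nabla f(\bar x)/\ell(x)
\]
on the solution set, where $\bar x$ is a known solution and $\ell$ is a positive \emph{affine} function. Its second-order case shows that, if $\nabla f(\bar x)=0$, then the Hessians at all solutions have the same kernel. Theorem \ref{th2} characterizes the solution set as soon as one derivative of $f$ at $\bar x$, of any order, is nonzero. In particular, it covers every nonconstant real analytic quasiconvex objective function.

If the gradient exists but is not continuous, then the displayed formula survives for $\nabla f(\bar x)\ne0$, but $\ell$ may equal $+\infty$ outside a face of the solution set. In Section \ref{s3} we prove this and show that every such $\ell$ on a compact convex set occurs. Section \ref{s4} deals with Lagrange multipliers. In Section \ref{s5} we compare the results with earlier work and indicate the arguments taken from it.

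\section{Higher-Order Characterizations of the Solution Set}\label{s2}

Let $E$ be a real vector space. The \emph{core} of $A\subseteq E$, written $\core A$, consists of the points $a$ such that, for every $e\in E$, we have $a+te\in A$ for all small $|t|$. In the whole paper, $\Gamma\subseteq E$ is a convex set with $\Gamma=\core\Gamma$, and $f:\Gamma\to\R$ is upper semicontinuous along lines and \emph{quasiconvex}, that is,
\[
f((1-\theta)x+\theta y)\le\max\{f(x),f(y)\},\qquad x,y\in\Gamma,\quad\theta\in[0,1].
\]
Every differentiable quasiconvex function on an open convex subset of $\R^n$ meets these requirements. Given a convex set $S\subseteq\Gamma$, we consider the problem

\bigskip
Minimize $f(x)\quad$ subject to $\quad x\in S$. \hfill (P)
\bigskip

\noindent
Its solution set $\bar S$ is convex. We assume that it is nonempty and fix $\bar x\in\bar S$. Note that any nonempty convex set on which $f$ is constant is a solution set, since it may be taken as $S$.

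We write $[s]_+=\max\{s,0\}$, $1/0=+\infty$ and $1/(+\infty)=0$. A function $r$ on a convex set, with values in $[0,+\infty]$, is called concave if
\[
r((1-\theta)x+\theta y)\ge(1-\theta)r(x)+\theta r(y),\qquad 0<\theta<1,
\]
and affine if equality always holds.

\begin{definition}
The function $f$ is \emph{$k$ times Peano differentiable} at $x\in\Gamma$ if for every $d\in E$ there are real numbers $f_1(x,d),\dots,f_k(x,d)$ with
\[
f(x+td)=f(x)+\sum_{j=1}^k f_j(x,d)\,t^j+o(|t|^k)\quad\text{as }t\to0.
\]
It is \emph{of class $P^k$} on a convex set $C\subseteq\Gamma$ if this holds at every $x\in C$ and each function $f_j(\cdot,d)$ is continuous on every segment in $C$.
\end{definition}

The coefficients are unique, and $f_j(x,sd)=s^jf_j(x,d)$ for all real $s$. A $C^k$ function on an open convex subset of a normed space is of class $P^k$, with $f_j(x,d)=D^jf(x)(d,\dots,d)/j!$.

\begin{definition}
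Let $f$ be $m$ times Peano differentiable at $x$. Put $L_0(x):=E$ and
\[
L_j(x):=\{d\in E\mid f_1(x,d)=\dots=f_j(x,d)=0\},\qquad 1\le j\le m.
\]
We say that $f$ \emph{has order $m$} at $x$ if $L_{m-1}(x)=E\ne L_m(x)$.
\end{definition}

Our main tool requires no differentiability. For $\alpha>0$, $x\in\Gamma$ and $d\in E$, let
\[
p_\alpha(x,d):=\limsup_{t\downarrow0}\frac{[f(x+td)-f(x)]_+^{1/\alpha}}{t}\in[0,+\infty],
\]
and let $K_\alpha(x):=\{d\in E\mid p_\alpha(x,d)=0\}$. We first prove four lemmas.

\begin{lemma}\label{l1}
Let $\alpha>0$.

{\rm(a)} For each $x\in\Gamma$, the function $p_\alpha(x,\cdot)$ is positively homogeneous and subadditive. Hence $K_\alpha(x)$ is a convex cone.

{\rm(b)} The function $p_\alpha$ is quasiconvex on $\bar S\times E$.

{\rm(c)} For each $d\in E$, the function $1/p_\alpha(\cdot,d)$ is concave on $\bar S$. Hence
\[
K_\alpha(x)\subseteq K_\alpha((1-\theta)x+\theta y),\qquad x,y\in\bar S,\quad 0\le\theta<1.
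\]
\end{lemma}
\begin{proof}
Let $x,y\in\bar S$, $u,v\in E$ and $0<\theta<1$. Put $z=(1-\theta)x+\theta y$ and $w=(1-\theta)u+\theta v$. Since $f(x)=f(y)=f(z)$, quasiconvexity gives
\begin{equation}\label{e1}
f(z+tw)-f(z)\le\max\{f(x+tu)-f(x),\;f(y+tv)-f(y)\}
\end{equation}
for small $t>0$. Thus $p_\alpha(z,w)\le\max\{p_\alpha(x,u),p_\alpha(y,v)\}$, which is (b).

The same argument applies when $x=y$ is any point of $\Gamma$, so $p_\alpha(x,\cdot)$ is quasiconvex. It is positively homogeneous by its definition, and $p_\alpha(x,0)=0$. If $a>p_\alpha(x,u)$ and $b>p_\alpha(x,v)$ are real numbers, then $(u+v)/(a+b)$ is a convex combination of $u/a$ and $v/b$. Hence $p_\alpha(x,u+v)\le a+b$, and (a) follows.

For (c), take real numbers $0\le a\le1/p_\alpha(x,d)$ and $0\le b\le1/p_\alpha(y,d)$. Then $p_\alpha(x,ad)\le1$ and $p_\alpha(y,bd)\le1$. By (b), $p_\alpha(z,((1-\theta)a+\theta b)d)\le1$, so $(1-\theta)a+\theta b\le1/p_\alpha(z,d)$. It remains to take the supremum over $a$ and $b$.
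\end{proof}

Odd roots of negative numbers are always taken to be real.

\begin{lemma}\label{l2}
Let $f$ be $m$ times Peano differentiable at $x\in\Gamma$. Then:

{\rm(a)} $L_m(x)=K_m(x)\cap(-K_m(x))$, and this set is a linear subspace;

{\rm(b)} if $m$ is even, then $f_m(x,\cdot)\ge0$ on $L_{m-1}(x)$, and $f_m(x,\cdot)^{1/m}$ is a seminorm on $L_{m-1}(x)$;

{\rm(c)} if $m$ is odd, then $f_m(x,\cdot)^{1/m}$ is linear on $L_{m-1}(x)$.
\end{lemma}
\begin{proof}
The definitions give
\begin{equation}\label{e2}
p_m(x,d)=[f_m(x,d)]_+^{1/m},\qquad d\in L_{m-1}(x).
\end{equation}
Hence $L_m(x)\subseteq K_m(x)\cap(-K_m(x))$. Let $d\notin L_m(x)$, and let $j\le m$ be the first index with $f_j(x,d)\ne0$. The nonzero numbers $f_j(x,d)$ and $f_j(x,-d)$ cannot both be negative. Otherwise $f(x\pm td)<f(x)$ for small $t>0$, contrary to quasiconvexity. So one of them is positive, and then $p_m(x,d)>0$ or $p_m(x,-d)>0$. With Lemma \ref{l1}(a), this proves (a).

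For even $m$ we have $f_m(x,d)=f_m(x,-d)$, so the same observation shows that $f_m(x,\cdot)\ge0$ on $L_{m-1}(x)$. Now (b) follows from (\ref{e2}) and Lemma \ref{l1}(a).

Let $m$ be odd. On the subspace $L_{m-1}(x)$ we have
\[
q(d):=f_m(x,d)^{1/m}=p_m(x,d)-p_m(x,-d).
\]
The function $p_m(x,\cdot)$ is finite and sublinear there. Therefore it is continuous on finite-dimensional subspaces, and it does not change when an element of $L_m(x)$ is added to its argument. The same is true of $q$. An odd continuous function on a plane vanishes at some nonzero vector. Hence $L_m(x)$ has codimension at most one in $L_{m-1}(x)$, that is, $L_{m-1}(x)=\R e+L_m(x)$ for some $e$. Since $q(se+w)=sq(e)$ for $s\in\R$ and $w\in L_m(x)$, the function $q$ is linear.
\end{proof}

\begin{lemma}\label{l3}
Let $x,y\in\Gamma$ and $f(y)<f(x)$. Then $y-x\in\core K_\alpha(x)$ for every $\alpha>0$. If $f$ has order $m$ at $x$, then $m$ is odd and $f_m(x,y-x)<0$.
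\end{lemma}
\begin{proof}
Let $e\in E$. By upper semicontinuity along lines, $f(y+\delta e)<f(x)$ for small $|\delta|$. Then $f\le f(x)$ on the segment from $x$ to $y+\delta e$, so $y-x+\delta e\in K_\alpha(x)$. This is the first claim.

Let $f$ have order $m$ at $x$. We use (\ref{e2}) and Lemma \ref{l2}. If $m$ were even, then $K_m(x)$ would be the proper subspace $L_m(x)$, whose core is empty. So $m$ is odd, and $K_m(x)=\{q\le0\}$ for the nonzero linear functional $q=f_m(x,\cdot)^{1/m}$. The core of this half-space is $\{q<0\}$.
\end{proof}

\begin{lemma}\label{l4}
Let $m$ be odd and $d\in E$. Suppose that, at every $x\in\bar S$, the function $f$ is $m$ times Peano differentiable and $d\in L_{m-1}(x)$. Then $f_m(\cdot,d)$ does not take both a positive and a negative value on $\bar S$, and
\[
r(x):=|f_m(x,d)|^{-1/m}\in(0,+\infty]
\]
is affine on $\bar S$.
\end{lemma}
\begin{proof}
Suppose that $f_m(x,d)<0<f_m(y,d)$ with $x,y\in\bar S$. Take $\theta=1/2$, $u=d$ and $v=-d$ in (\ref{e1}). The left side is zero, and the right side is negative for small $t>0$. This contradiction proves the first claim. Replacing $d$ by $-d$ if necessary, we may assume that $f_m(\cdot,d)\ge0$ on $\bar S$. Then $r=1/p_m(\cdot,d)$ by (\ref{e2}), so $r$ is concave by Lemma \ref{l1}(c).

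We prove the reverse inequality. Let $x,y\in\bar S$, $0<\theta<1$, $z=(1-\theta)x+\theta y$ and $c=(1-\theta)r(x)+\theta r(y)$. We may assume that $c<+\infty$. Take $u=-r(x)d$ and $v=-r(y)d$ in (\ref{e1}), so that $w=-cd$. As $m$ is odd, $f_m(x,u)=f_m(y,v)=-1$. Dividing (\ref{e1}) by $t^m$ and letting $t\downarrow0$, we get $-c^mf_m(z,d)\le-1$. Hence $r(z)\le c$.
\end{proof}

We come to the main result.

\begin{theorem}\label{th1}
Let $f$ be of class $P^k$ on $\bar S$, and let $1\le m\le k$.

{\rm(a)} The subspaces $L_j:=L_j(x)$, $0\le j\le k$, do not depend on $x\in\bar S$, and $\bar S\subseteq\bar x+L_k$.

{\rm(b)} Suppose that $m$ is odd and $L_m\ne L_{m-1}$. Then $L_{m-1}=E$, and there are a nonzero linear functional $a$ on $E$ and an affine function $\ell:\bar S\to(0,+\infty)$ with $\ell(\bar x)=1$ such that
\[
f_m(x,d)=\left(\frac{a(d)}{\ell(x)}\right)^m,\qquad x\in\bar S,\quad d\in E.
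\]

{\rm(c)} Suppose that $m$ is even. Then the functions $f_m(x,\cdot)^{1/m}$, $x\in\bar S$, are seminorms on $L_{m-1}$ with the common kernel $L_m$, and the set
\[
\{(x,d)\in\bar S\times L_{m-1}\mid f_m(x,d)\le1\}
\]
is convex. For every $d\in L_{m-1}\setminus L_m$, the function $f_m(\cdot,d)^{-1/m}$ is finite, positive and concave on $\bar S$.
\end{theorem}
\begin{proof}
(a) Let $x,y\in\bar S$, $1\le j\le k$ and $d\in L_j(x)$. By Lemmas \ref{l2}(a) and \ref{l1}(c), we have $d\in L_j((1-\theta)x+\theta y)$ for $0\le\theta<1$. In other words,
\[
f_i((1-\theta)x+\theta y,d)=0,\qquad 1\le i\le j,\quad 0\le\theta<1.
\]
Letting $\theta\uparrow1$, we obtain $d\in L_j(y)$. By symmetry, $L_j(x)=L_j(y)$. Since $f$ is constant on the segment $[\bar x,x]$, we also have $x-\bar x\in L_k(\bar x)$.

(b) By (a) and Lemma \ref{l2}(c), the functions $q_x=f_m(x,\cdot)^{1/m}$, $x\in\bar S$, are nonzero linear functionals on $L_{m-1}$ with the same kernel. Put $a=q_{\bar x}$. Then $q_x=a/\ell(x)$ for a real number $\ell(x)\ne0$, and $\ell(\bar x)=1$. Choose $d\in L_{m-1}$ with $a(d)=1$. Since $f_m(x,d)=\ell(x)^{-m}$, Lemma \ref{l4} shows that $\ell$ is positive and affine.

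It remains to show that $L_{m-1}=E$. As $L_m\ne E$, the function $f$ has some order $\mu\le m$ at $\bar x$. For small $t>0$ we have $f(\bar x-td)<f(\bar x)$, so $f_\mu(\bar x,-td)<0$ by Lemma \ref{l3}. Since $d\in L_{m-1}$, this forces $\mu=m$.

(c) The first claim follows from (a) and Lemma \ref{l2}(b). By (\ref{e2}), $f_m^{1/m}=p_m$ on $\bar S\times L_{m-1}$. The other claims now follow from parts (b) and (c) of Lemma \ref{l1}.
\end{proof}

\begin{corollary}\label{c1}
If $f$ is of class $P^k$ on $\bar S$, then precisely one of three cases occurs:

{\rm(I)} $f$ has the same odd order $m\le k$ at all solutions, and its leading term has the form given in Theorem {\rm\ref{th1}(b)};

{\rm(II)} $f$ has the same even order $m\le k$ at all solutions, its leading terms have a common kernel, and every solution minimizes $f$ over $\Gamma$;

{\rm(III)} $f_1,\dots,f_k$ vanish on $\bar S\times E$.
\end{corollary}
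\begin{proof}
Apply Theorem \ref{th1} to the least $m$ with $L_m\ne E$, if there is one. The last claim in (II) follows from Lemma \ref{l3}.
\end{proof}

\begin{corollary}\label{c2}
Let $\Gamma\subseteq\R^n$ be open and $f\in C^1(\Gamma)$. Then $\nabla f(x)=\nabla f(\bar x)/\ell(x)$ on $\bar S$ for some affine function $\ell:\bar S\to(0,+\infty)$. Suppose further that $f\in C^2(\Gamma)$. If $\nabla f(\bar x)\ne0$, then
\[
\ell(x)=1-\frac{\nabla f(\bar x)^T\nabla^2f(\bar x)(x-\bar x)}{\norm{\nabla f(\bar x)}^2}.
\]
If $\nabla f(\bar x)=0$, then the Hessians $\nabla^2f(x)$, $x\in\bar S$, are positive semidefinite and have the same kernel.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{th1} with $k=1$, where we take $\ell=1$ if $\nabla f(\bar x)=0$. The formula for $\ell$ is obtained by differentiating the identity
\[
[1+t(\ell(x)-1)]\,\nabla f(\bar x+t(x-\bar x))=\nabla f(\bar x),\qquad 0\le t\le1,
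\]
at $t=0$ and multiplying by $\nabla f(\bar x)^T$. The last claim is Theorem \ref{th1}(c) with $m=2$.
\end{proof}

\begin{remark}
In general, nothing more can be said about the leading term. Let $U\subseteq\R^p$ be open and convex, $E=\R^p\times\R^q$ and $S=U\times\{0\}$. Let $Q(x,d)$ be a form of degree $m$ in $d\in E$ which depends smoothly on $x\in S$ and vanishes for $d\in\R^p\times\{0\}$. Suppose that $Q$ has the properties stated for $f_m$ in (b) or (c), with $L_{m-1}=E$ and $\bar S=S$. Then
\[
f(y,w):=Q((y,0),(0,w)),\qquad (y,w)\in U\times\R^q,
\]
is smooth, vanishes on $S$, and has the leading term $Q$ there. It is also quasiconvex. For odd $m$, it is an odd power of a linear-fractional function with a positive denominator. For even $m$, it is nonnegative, and for $\gamma>0$ the set $\{f\le\gamma\}$ is the image of the convex set $\{f\le1\}$ under the linear map $(y,w)\mapsto(y,\gamma^{1/m}w)$.
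\end{remark}

Let $R_m$ be the set of points of $S$ at which $f$ has order $m$. We introduce higher-order analogues of the sets used in \cite{iva18}:
\[\begin{array}{l}
\hat S_1:=\{x\in R_m\mid f_m(\bar x,x-\bar x)=0,\;L_m(x)=L_m(\bar x)\},\\
\hat S_2:=\{x\in R_m\mid f_m(\bar x,x-\bar x)\le0,\;L_m(x)=L_m(\bar x)\},\\
S_1:=\{x\in R_m\mid f_m(x,\bar x-x)=0\},\\
S_2:=\{x\in R_m\mid f_m(x,\bar x-x)\ge0\},\\
S_3:=\{x\in R_m\mid f_m(x,\bar x-x)=f_m(\bar x,x-\bar x)\},\\
S_4:=\{x\in R_m\mid f_m(x,\bar x-x)\ge f_m(\bar x,x-\bar x)\},\\
S_5:=\{x\in R_m\mid f_m(x,\bar x-x)=f_m(\bar x,x-\bar x)=0\}.
\end{array}\]

\begin{theorem}\label{th2}
Let $f$ be of class $P^m$ on $\bar S$ and have order $m$ at $\bar x$. Then
\[
\bar S=\hat S_1=\hat S_2=S_1=S_2=S_3=S_4=S_5.
\]
If $m$ is even, then also $\bar S=R_m$.
\end{theorem}
\begin{proof}
Theorem \ref{th1}(a) gives $\bar S\subseteq\hat S_1\subseteq\hat S_2$. For $x\in S$, we have $f\ge f(\bar x)$ on $[\bar x,x]$. Since $f$ has order $m$ at $\bar x$, it follows that
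\begin{equation}\label{e3}
f_m(\bar x,x-\bar x)\ge0,\qquad x\in S.
\end{equation}
If $x\in\hat S_2$, then (\ref{e3}) yields $x-\bar x\in L_m(\bar x)=L_m(x)$, so $x\in S_5$. The inclusions $S_5\subseteq S_1\subseteq S_2$ and $S_5\subseteq S_3\subseteq S_4$ hold by definition, and $S_4\subseteq S_2$ by (\ref{e3}).

Finally, let $x\in R_m\setminus\bar S$. Then $f(\bar x)<f(x)$, and Lemma \ref{l3} shows that $m$ is odd and $f_m(x,\bar x-x)<0$. Hence $S_2\subseteq\bar S$, and $R_m\subseteq\bar S$ if $m$ is even.
\end{proof}

\begin{corollary}\label{c3}
Let $\Gamma\subseteq\R^n$ be open, and let $f$ be real analytic and nonconstant. Then Theorem {\rm\ref{th2}} applies for some $m$. Moreover, $\bar S=S\cap(\bar x+L)$, where the subspace $L=\bigcap_jL_j(\bar x)$ does not depend on the choice of $\bar x\in\bar S$.
\end{corollary}
\begin{proof}
As $\Gamma$ is connected, some Taylor term of $f$ at $\bar x$ of positive degree is nonzero. If $x\in S$ and $x-\bar x\in L$, then the analytic function $t\mapsto f(\bar x+t(x-\bar x))$ is constant on $[0,1]$, so $x\in\bar S$. The rest is Theorem \ref{th1}(a).
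\end{proof}

\begin{remark}\label{r2}
If all derivatives of positive order vanish at $\bar x$, then such derivatives at $x$ and $\bar x$ cannot in general decide whether $x\in\bar S$. Take $S=[0,1]$, $\bar x=0$ and $x=1$. Compare the zero function with a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$. They have the same derivatives at $\bar x$ and $x$, but $x$ is a solution only for the first one.
\end{remark}

\begin{example}\label{x1}
Let $\varphi(u)=6u^5-15u^4+10u^3$, so that $\varphi'(u)=30u^2(1-u)^2\ge0$. The function $f(x)=\varphi(x_2/x_1)$ is quasiconvex on the half-plane $x_1>0$. Take
\[
S=\{x\in\R^2\mid1\le x_1\le2,\;0\le x_2\le x_1\},\qquad\bar x=(1,0).
\]
The gradient and the Hessian vanish on the two edges $x_2=0$ and $x_2=x_1$, and $R_3$ is the union of these edges. On the first edge $f_3(x,d)=10(d_2/x_1)^3$, so $\ell(x)=x_1$ and $f_3(x,\bar x-x)=0$. On the second edge $f_3(x,d)=10((d_2-d_1)/x_1)^3$, so $f_3(x,\bar x-x)=-10/x_1^3<0$. By Theorem \ref{th2}, the solution set is the first edge.
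\end{example}

\begin{example}
Let $S=\Gamma=\{x\in\R^4\mid x_1>0\}$ and $f(x)=x_2^2/x_1+x_3^2+x_4^4$. This function is convex, and $\bar S$ is the positive $x_1$-axis. In the standard basis,
\[
L_1=\R^4,\qquad L_2=L_3=\R e_1+\R e_4,\qquad L_4=\R e_1.
\]
The Hessians ${\rm diag}(0,2/x_1,2,0)$ at different solutions are not proportional, and $f_2(x,e_2)^{-1/2}=\sqrt{x_1}$ is not affine. Thus the formula for odd orders has no counterpart for even orders.
\end{example}

\section{Solution Sets without Continuous Differentiability}\label{s3}

If $f$ is once Peano differentiable at $x$, then $f'(x):=f_1(x,\cdot)$ is linear by Lemma \ref{l2}(c), and we call $f$ G\^ateaux differentiable at $x$. A convex subset $F$ of a convex set $C$ is a \emph{face} of $C$ if $x,y\in F$ whenever $x,y\in C$, $0<\theta<1$ and $(1-\theta)x+\theta y\in F$. We write $z\in\ri C$ if for every $x\in C$ there are $y\in C$ and $0<\theta<1$ with $z=(1-\theta)x+\theta y$. In $\R^n$ this defines the usual relative interior.

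\begin{theorem}\label{th3}
Let $f$ be G\^ateaux differentiable at every point of $\bar S$, and let $f'(\bar x)\ne0$. Then there is an affine function $\ell:\bar S\to(0,+\infty]$ such that
\[
f'(x)=f'(\bar x)/\ell(x),\qquad x\in\bar S.
\]
The set $F:=\{x\in\bar S\mid f'(x)\ne0\}$ is a face of $\bar S$. We have $F=\bar S$ if and only if there is no $y\in\bar S\setminus\{\bar x\}$ with $f'=0$ on $(\bar x,y]$. In particular, $F=\bar S$ if $\bar x\in\ri\bar S$, or if the functions $f'(\cdot)d$ are continuous along segments of $\bar S$ at the single point $\bar x$.
\end{theorem}
\begin{proof}
Put $a=f'(\bar x)$, choose $e$ with $a(e)=1$, and let $x\in\bar S$. If $a(d)=0$, then $a(e+sd)=1$ for all $s\in\R$. Lemma \ref{l4} with $m=1$ gives $f'(x)(e+sd)\ge0$ for all $s$. Hence $f'(x)d=0$ and $f'(x)e\ge0$. Therefore $f'(x)=a/\ell(x)$ with $\ell(x)=1/(f'(x)e)$, and $\ell$ is affine by Lemma \ref{l4}.

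It follows that $F=\{\ell<+\infty\}$ is a face. If $y\in\bar S\setminus F$, then $\ell=+\infty$ on $(\bar x,y]$. This proves the criterion for $F=\bar S$ and the claim on continuity. Lastly, a face which meets $\ri\bar S$ equals $\bar S$.
\end{proof}

In Theorem \ref{th3}, the set $\bar S$ lies in a hyperplane parallel to the kernel of $f'(\bar x)$. The next result shows that, for compact solution sets in $\R^n$, there is no further restriction, even for Fr\'echet differentiable functions. We write the points of $\R^n$ as $(y,s)\in\R^{n-1}\times\R$.

\begin{theorem}\label{th4}
Let $C\subset\R^{n-1}$ be nonempty, compact and convex, and let $\ell:C\to(0,+\infty]$ be affine. Then there is a Fr\'echet differentiable quasiconvex function $f:\R^n\to\R$ such that, for $S=\{(y,s)\mid s\ge0\}$,
\[
\bar S=C\times\{0\}\qquad\text{and}\qquad\nabla f(y,0)=(0,1/\ell(y)),\quad y\in C.
\]
In particular, any face of $C\times\{0\}$ can be the set of solutions with nonzero gradient.
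\end{theorem}
\begin{proof}
\emph{Step 1.} We find $c>0$ and affine functions $a_j:\R^{n-1}\to\R$ such that $a_j\ge c$ on $C$ and $a_j\to\ell$ pointwise on $C$.

If the face $F=\{\ell<+\infty\}$ is empty, take $a_j=j$ and $c=1$. Otherwise $F$ is compact, because the faces of a closed convex set are closed \cite[Corollary 18.1.1]{roc70}. On $F$, the function $\ell$ is the restriction of a real affine function on $\R^{n-1}$. Hence its epigraph is closed and convex, and $2c:=\min_F\ell>0$. The functions
\[
\ell_j(y):=\min_{u\in F}\{\ell(u)+j\norm{y-u}\}-c/j,\qquad y\in C,
\]
are continuous, satisfy $c\le\ell_j<\ell$, and converge to $\ell$ pointwise. The convex hull of the graph of $\ell_j$ is compact. It does not meet the epigraph of $\ell$, since
\[
\sum_i\theta_i\ell_j(y_i)<\sum_i\theta_i\ell(y_i)=\ell\Big(\sum_i\theta_iy_i\Big)
\]
for every convex combination with positive weights. So a hyperplane separates these two sets strictly. It is not vertical, because both sets contain points above each point of $F$. Thus it is the graph of an affine function $a_j$, and $\ell_j<a_j<\ell$ on $C$.

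\emph{Step 2.} We pass to a continuous parameter. Give the space of affine functions the norm $|a|_*=|a(0)|+\norm{\nabla a}$. Choose a strictly decreasing sequence $\tau_j\to0$ with $\max\{|a_j|_*,|a_{j+1}|_*\}\le\tau_j^{-1/4}$. Put $b_{\tau_j}=a_j$, and interpolate linearly in $\tau$ on each $[\tau_{j+1},\tau_j]$. Put $b_\tau=a_1$ for $\tau>\tau_1$, and $b_{-\tau}=b_\tau$. Then $|b_\tau|_*\le|\tau|^{-1/4}$ for $0<|\tau|\le\tau_1$. On $C$ we have $b_\tau\ge c$, and $b_\tau\to\ell$ pointwise as $\tau\to0$.

Define the affine functions $A_\tau:=\int_0^\tau b_\rho\,d\rho$ and the vectors $\xi_\tau:=\frac12\nabla A_\tau$. They are continuous in $\tau\in\R$, and continuously differentiable for $\tau\ne0$. For $u\in C$ we have $A_\tau(u)-A_\rho(u)\ge c(\tau-\rho)$ whenever $\tau\ge\rho$. Moreover, $A_0=0$ and
\begin{equation}\label{e4}
\norm{\xi_\tau}=O(|\tau|^{3/4}),\qquad\frac{\tau}{A_\tau(u)}\to\frac1{\ell(u)}\qquad(\tau\to0,\;u\in C).
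\end{equation}

\emph{Step 3.} We define $f$ through its level sets. Let $\Pi$ be the metric projection onto $C$ and $D(y)=\norm{y-\Pi y}^2$. The map $\Pi$ is nonexpansive, and $D$ is convex with the Lipschitz gradient $\nabla D(y)=2(y-\Pi y)$. Put
\[
h(y,\tau):=\max_{u\in C}\{A_\tau(u)-\norm{y-u}^2\}=A_\tau(y)+\norm{\xi_\tau}^2-D(y+\xi_\tau),
\]
where the second expression comes from completing the square. The first expression gives
\begin{equation}\label{e5}
h(y,0)=-D(y),\qquad h(y,\tau)-h(y,\rho)\ge c(\tau-\rho)\quad\text{for }\tau\ge\rho.
\end{equation}
The second shows that $h$ is continuous, concave in $y$, and of class $C^1$ where $\tau\ne0$. Expanding $D$ at $y$ and using (\ref{e4}), we also obtain
\begin{equation}\label{e6}
h(y,\tau)=A_\tau(\Pi y)-D(y)+O(|\tau|^{3/2})\quad\text{as }\tau\to0,
\end{equation}
uniformly in $y$.

Let $f(y,s)$ be the unique $\tau$ with $h(y,\tau)=s$. The sets $\{f\le\tau\}=\{s\le h(y,\tau)\}$ are closed and convex, and the sets $\{f\ge\tau\}=\{s\ge h(y,\tau)\}$ are closed. So $f$ is continuous and quasiconvex. By (\ref{e5}), $f(y,s)$ has the sign of $s+D(y)$. Hence $\bar S=C\times\{0\}$.

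\emph{Step 4.} We prove that $f$ is differentiable. Where $f\ne0$, this follows from the implicit function theorem, as $\partial h/\partial\tau\ge c$. Let $f(y_0,s_0)=0$, so that $s_0=-D(y_0)$, and put $u_0=\Pi y_0$. Let $(y,s)$ be at distance $\delta\to0$ from $(y_0,s_0)$. Put $\tau=f(y,s)$ and
\[
\sigma:=s+D(y)=s-s_0+\nabla D(y_0)^T(y-y_0)+o(\delta).
\]
Since $\sigma=h(y,\tau)-h(y,0)$, we get $|\tau|\le|\sigma|/c=O(\delta)$ from (\ref{e5}). Also
\[
|A_\tau(\Pi y)-A_\tau(u_0)|\le2\norm{\xi_\tau}\,\delta=o(\delta).
\]
Thus (\ref{e6}) gives $A_\tau(u_0)=\sigma+o(\delta)=O(\delta)$. The limit $1/\ell(u_0)$ in (\ref{e4}) is finite, and therefore
\[
f(y,s)=\tau=\frac{A_\tau(u_0)}{\ell(u_0)}+o(\delta)=\frac{\sigma}{\ell(u_0)}+o(\delta).
\]
This holds for $\tau=0$ as well. So $f$ is Fr\'echet differentiable at $(y_0,s_0)$, with gradient $(\nabla D(y_0),1)/\ell(u_0)$. For $y_0\in C$ this gradient is $(0,1/\ell(y_0))$.

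For the last claim, take $\ell=1$ on the given face and $\ell=+\infty$ elsewhere.
\end{proof}

Here is an explicit example which can be checked independently of Theorem \ref{th4}.

\begin{example}\label{x3}
For $(y,s)\in\R^2$, put $f(y,s)=v^5$, where $v$ is the real root of
\[
v^5+[y+v^3]_+^2-y^2=s.
\]
The left side is of class $C^1$, and its $v$-derivative is at least $5v^4$. It is concave in $y$, because its $y$-derivative is $2\max\{v^3,-y\}$. Hence $f$ is well defined, continuous, quasiconvex, and of class $C^1$ where $f\ne0$. There are three kinds of zeros of $f$. Near a zero with $y<0$, we have $f=s+y^2$. Near a zero with $y>0$, we have $s=2yv^3+v^5+v^6$, so $f=O(|s|^{5/3})$. Near the origin, $f-s=O(y^2+|f|^{6/5})$, so $f=s+o(|y|+|s|)$.

Thus $f$ is Fr\'echet differentiable on $\R^2$. For $S=\{s\ge0\}$ we find
\[
\bar S=\{(y,0)\mid y\ge0\},\qquad\nabla f(0,0)=(0,1),\qquad\nabla f(y,0)=0\quad(y>0).
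\]
So the alternative of \cite{iva18} fails.

The same happens at every order $m$. Consider $f^m$ if $m$ is odd, and $f(y,|s|)^m$ if $m$ is even. These functions are quasiconvex, since $f(y,|s|)=\max\{f(y,s),f(y,-s)\}\ge0$. They have the same solution set and are $m$ times Peano differentiable on it. They have order $m$ at the origin, while their first $m$ coefficients vanish at all other solutions. Hence continuity cannot be omitted from Theorem \ref{th1} for any $k$.
\end{example}

If the known solution lies in the relative interior of $\bar S$, then differentiability can be dropped altogether.

\begin{theorem}\label{th5}
Let $\alpha>0$ and $\bar x\in\ri\bar S$. Then $K_\alpha(x)\subseteq K_\alpha(\bar x)$ for all $x\in\bar S$, with equality for $x\in\ri\bar S$. If $K_\alpha(\bar x)\ne E$, then
\[
\bar S=\{x\in S\mid\bar x-x\notin\core K_\alpha(x)\}.
\]
\end{theorem}
\begin{proof}
The first claim follows from Lemma \ref{l1}(c). If $x\in S\setminus\bar S$, then $\bar x-x\in\core K_\alpha(x)$ by Lemma \ref{l3}. Suppose that $x\in\bar S$ and $\bar x-x\in\core K_\alpha(x)$. For every $e\in E$ there is $t>0$ with
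\[
\bar x-x+te\in K_\alpha(x)\subseteq K_\alpha(\bar x).
\]
Also $x-\bar x\in K_\alpha(\bar x)$, because $f$ is constant on $[\bar x,x]$. Since $K_\alpha(\bar x)$ is a convex cone, it contains $e$. Hence $K_\alpha(\bar x)=E$, contrary to the hypothesis.
\end{proof}

For differentiable $f$ and $\alpha=1$, the set in Theorem \ref{th5} is the set $S_2$ with $m=1$. Example \ref{x3} shows that the hypothesis $\bar x\in\ri\bar S$ is needed.

\section{Lagrange Multipliers on the Solution Set}\label{s4}

We turn to the problem

\bigskip
Minimize $f(x)\quad$ subject to $\quad x\in X,\quad g_i(x)\le0$, $i=1,\dots,N$, \hfill (PI)
\bigskip

\noindent
where $X\subseteq\Gamma$ is convex, and $f,g_1,\dots,g_N$ are quasiconvex and of class $P^1$ on $\Gamma$. Its feasible set $S$ is convex. For $x\in S$, let $\Lambda(x)$ be the set of vectors $\lambda\in\R^N$, $\lambda\ge0$, such that $\lambda_ig_i(x)=0$ for all $i$ and
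\[
\Big[f'(x)+\sum_i\lambda_ig_i'(x)\Big](y-x)\ge0,\qquad y\in X.
\]
Suppose that a multiplier $\lambda\in\Lambda(\bar x)$ is known. We may and do take $\lambda_i=0$ whenever $g_i'(\bar x)=0$. Put
\[
J:=\{i\mid\lambda_i>0\},\qquad X_1(\lambda):=\{x\in S\mid g_i(x)=0\text{ for all }i\in J\}.
\]
No constraint qualification is assumed.

\begin{theorem}\label{th6}
Under these assumptions, $\bar S\subseteq X_1(\lambda)$. There are affine functions $\ell_0$ and $\ell_i$, $i\in J$, from $\bar S$ to $(0,+\infty)$, such that
\[
f'(x)=f'(\bar x)/\ell_0(x),\qquad g_i'(x)=g_i'(\bar x)/\ell_i(x),\qquad x\in\bar S.
\]
Every solution $x$ has a multiplier $\lambda(x)\in\Lambda(x)$, given by
\[
\lambda_i(x)=\lambda_i\,\frac{\ell_i(x)}{\ell_0(x)}\quad(i\in J),\qquad\lambda_i(x)=0\quad(i\notin J).
\]
If $f'(\bar x)\ne0$, then $\bar S=\{x\in X_1(\lambda)\mid f'(x)\ne0,\;\Lambda(x)\ne\emptyset\}$.
\end{theorem}
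\begin{proof}
Let $x\in\bar S$, $d=x-\bar x$ and $v=f'(\bar x)+\sum_i\lambda_ig_i'(\bar x)$. We have $f'(\bar x)d=0$. For $i\in J$ we have $g_i\le0=g_i(\bar x)$ on $[\bar x,x]$, so $g_i'(\bar x)d\le0$. Since $v(d)\ge0$, it follows that $g_i'(\bar x)d=0$ for $i\in J$, and $v(d)=0$. If $g_i(x)<0$ for some $i\in J$, then Lemma \ref{l3}, applied to $g_i$, gives $g_i'(\bar x)d<0$, a contradiction. Hence $\bar S\subseteq X_1(\lambda)$.

Thus $f$ and the functions $g_i$, $i\in J$, are constant on the convex set $\bar S$. Theorem \ref{th1} with $k=1$ applies to each of them and provides $\ell_0$ and $\ell_i$; if $f'(\bar x)=0$, we take $\ell_0=1$. Clearly $\lambda(x)\ge0$ and $\lambda_i(x)g_i(x)=0$. For $y\in X$ we obtain
\[
\Big[f'(x)+\sum_i\lambda_i(x)g_i'(x)\Big](y-x)=\frac{v(y-x)}{\ell_0(x)}=\frac{v(y-\bar x)}{\ell_0(x)}\ge0.
\]
So $\lambda(x)\in\Lambda(x)$. This also proves one inclusion in the last claim.

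Conversely, let $x\in S$, $f'(x)\ne0$ and $\mu\in\Lambda(x)$. If $\mu_i>0$, then $g_i(x)=0$, and so $g_i'(x)(\bar x-x)\le0$. Therefore $f'(x)(\bar x-x)\ge0$, and $x\in\bar S$ by Lemma \ref{l3}.
\end{proof}

\begin{example}
Let $f(x)=x_2/x_1$, $g_1(x)=-x_2$, $X=\{x\in\R^2\mid1\le x_1\le2\}$ and $\bar x=(1,0)$. Then $\ell_0(x)=x_1$ and $\ell_1(x)=1$. The only multiplier at the solution $(x_1,0)$ is $1/x_1$. Thus, unlike in convex programming, the multiplier may change from one solution to another.
\end{example}

\section{Comparisons}\label{s5}

The closest earlier work is \cite{iva18}; we use the numbering of its arXiv version of May 2018. The alternative in \cite[Lemma 2.6]{iva18} is contained in the case $k=1$, $E=\R^n$ of Theorem \ref{th1}, which adds that $1/\norm{\nabla f}$ is affine on $\bar S$. The proof in that version passes to a limit in $\nabla f/\norm{\nabla f}$, a step which presupposes that the limiting gradient is nonzero. Our proof does not rely on that step.

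Theorems 2.1 and 2.3 of \cite{iva18} follow from Theorem \ref{th2} with $m=1$ and Corollary \ref{c2}. Example \ref{x3}, with $\bar x=0$, shows that both fail if $f$ is only Fr\'echet differentiable. By Theorem \ref{th3}, they remain true if the gradient is continuous at $\bar x$ or if $\bar x\in\ri\bar S$, since $f$ is then of class $P^1$ on $\bar S$.

Three of our arguments are adapted from \cite{iva18}. The sign argument in Lemma \ref{l4} comes from Lemma 2.3 there, the perturbation in Lemma \ref{l3} from the proof of Theorem 2.3, and the inclusion $\bar S\subseteq X_1(\lambda)$ from Lemma 3.7.

When $\nabla f(\bar x)=0$, the characterizations in \cite[Theorem 2.2]{iva18}, \cite{iva18b} and \cite{iva10} assume pseudoconvexity of the first, second and higher order, respectively. These are conditions at all nonoptimal feasible points. For smooth $f$, Theorem \ref{th2} replaces them by a condition at $\bar x$ alone, and $f$ may be locally constant at other points. The function in Example \ref{x1} is neither pseudoconvex nor second-order pseudoconvex. The characterizations in \cite{iva13,iva18b} contain the relation $\nabla f(x)=p(x)\nabla f(\bar x)$ with an unspecified factor $p(x)>0$. Theorem \ref{th3} shows that $1/p$ is affine whenever $\nabla f(\bar x)\ne0$. For convex functions $p=1$, which is the result of Mangasarian \cite{man88}.

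The subdifferentials used by Suzuki and Kuroiwa \cite{suz15,suz17} are defined through the values of $f$ on whole half-spaces. The results of \cite{suz17} therefore apply also in the situation of Remark \ref{r2}, which Theorem \ref{th2} excludes. Our conditions involve only the local behavior of $f$ at $x$ and $\bar x$.

Several ingredients concerning a single point are known in other settings. Quasiconvexity of directional derivatives and its link with sublinearity go back to Crouzeix \cite{cro81}. For convex functions and domains, flags of subspaces defined by orders of vanishing were used by Schulz \cite{sch91} and Yu \cite{yu92}. For polynomials, statements close to Lemma \ref{l2}(b) and (c) appear in \cite{ahm13}. What Theorem \ref{th1} adds is the comparison of these objects at different solutions, including those on the relative boundary of $\bar S$.

Finally, the linear interpolation of $1/\norm{\nabla f}$ between points with parallel nonzero gradients is familiar from the study of convex level sets of solutions of elliptic equations \cite{gab57,lew77,col03}. Lemma \ref{l4} gives a relation of this kind at every odd order and allows the derivatives to vanish. The vanishing case is the one that produces the faces in Theorems \ref{th3} and \ref{th4}.

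\begin{thebibliography}{99}

\bibitem{ahm13} A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, J.N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Program. 137 (2013), 453--476.

\bibitem{bur91} J.V. Burke, M.C. Ferris, Characterization of solution sets of convex programs, Oper. Res. Lett. 10 (1991), 57--60.

\bibitem{col03} A. Colesanti, P. Salani, Quasi-concave envelope of a function and convexity of level sets of solutions to elliptic equations, Math. Nachr. 258 (2003), 3--15.

\bibitem{cro81} J.-P. Crouzeix, Some differentiability properties of quasiconvex functions on $\R^n$, in: Optimization and Optimal Control, Lecture Notes in Control and Inform. Sci. 30, Springer, 1981, 9--20.

\bibitem{gab57} R. Gabriel, A result concerning convex level surfaces of 3-dimensional harmonic functions, J. London Math. Soc. 32 (1957), 286--294.

\bibitem{iva10} V.I. Ivanov, Optimization and variational inequalities with pseudoconvex functions, J. Optim. Theory Appl. 146 (2010), 602--616.

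\bibitem{iva13} V.I. Ivanov, Optimality conditions and characterizations of the solution sets in generalized convex problems and variational inequalities, J. Optim. Theory Appl. 158 (2013), 65--84.

\bibitem{iva18} V.I. Ivanov, Characterizations of solution sets of Fr\'echet differentiable problems with quasiconvex objective function, arXiv:1805.03847 (May 2018).

\bibitem{iva18b} V.I. Ivanov, Second-order optimality conditions and Lagrange multiplier characterizations of the solution set in quasiconvex programming, arXiv:1311.2845 (version of September 2018).

\bibitem{jey04} V. Jeyakumar, G.M. Lee, N. Dinh, Lagrange multiplier conditions characterizing the optimal solution sets of cone-constrained convex programs, J. Optim. Theory Appl. 123 (2004), 83--103.

\bibitem{jey95} V. Jeyakumar, X.Q. Yang, On characterizing the solution sets of pseudolinear programs, J. Optim. Theory Appl. 87 (1995), 747--755.

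\bibitem{lew77} J.L. Lewis, Capacitary functions in convex rings, Arch. Rational Mech. Anal. 66 (1977), 201--224.

\bibitem{man88} O.L. Mangasarian, A simple characterization of solution sets of convex programs, Oper. Res. Lett. 7 (1988), 21--26.

\bibitem{roc70} R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{sch91} H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, Indiana Univ. Math. J. 40 (1991), 1267--1275.

\bibitem{suz15} S. Suzuki, D. Kuroiwa, Characterizations of the solution set for quasiconvex programming in terms of Greenberg--Pierskalla subdifferential, J. Global Optim. 62 (2015), 431--441.

\bibitem{suz17} S. Suzuki, D. Kuroiwa, Characterizations of the solution set for non-essentially quasiconvex programming, Optim. Lett. 11 (2017), 1699--1712.

\bibitem{yu92} J. Yu, Multitypes of convex domains, Indiana Univ. Math. J. 41 (1992), 837--849.

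\end{thebibliography}

\end{document}
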